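# Anchor-Rate Thresholds for Semantic-Nearest Confident Anchor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Source-free domain adaptation often supervises an unconfident target sample by pairing it with a confident anchor. The CAiDA model finds this "semantic-nearest" anchor by a chain search, which moves to the nearest unvisited sample until it meets an anchor. However, it is not known how many anchors this search needs, or how many samples one wrong anchor can mislead. We study both questions for $m$ samples in $\mathbb R^d$, each of which is independently an anchor with probability $p$. For $d\ge2$, the largest number of chains that can reach one sample within $k$ steps is $e^{\Theta(dk)}$. As a result, for $p\le 1/2$, a fraction $\epsilon$ of wrong labels can mislead a fraction $\epsilon^{\Theta(p/d)}$ of the searches, and this order of the exponent is optimal. With correct anchors, the search is universally consistent if and only if $p$ stays bounded away from zero. If class boundaries have probability zero and $d\ge3$, the exact condition becomes $p\log m\to\infty$. In contrast, choosing the nearest anchor only needs $pm\to\infty$.

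## 1 Introduction

Multi-source-free domain adaptation classifies unlabeled target data with the help of pre-trained source models. Dong *et al.* [1] approach it through *confident anchors*, the target samples whose predictions are trusted. Their theory bounds the number of anchors from below. Their Algorithm 1 then connects every other sample to an anchor through a chain of nearest unvisited neighbors.

Unfortunately, that theory does not cover the chain. Each step is as short as possible, so one might expect the returned anchor to behave like the nearest one. However, a chain cannot return to the samples that it has visited, and its steps can therefore grow geometrically. This raises a basic question: *how many anchors are needed before the semantic-nearest anchor has the right label?*

To answer it, we construct *funnels*, in which exponentially many chains alternately accelerate and merge, and we prove upper bounds that match them. The main contributions are as follows:

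• We prove a Stone-type lemma for chain search, with an exponent of the optimal order in both the dimension and the chain length.

• We determine how the search amplifies anchor errors. The amplification changes from linear to polynomial at a critical anchor rate $1-e^{-\Theta(d)}$.

• For regular class boundaries and $d\ge3$, we show that $\omega(m/\log m)$ anchors are necessary and sufficient. The lower bound uses a funnel that repairs sampling gaps at constant expected cost per scale.

• For arbitrary labels and $d\ge2$, we show that $\Omega(m)$ anchors are necessary and sufficient.

## 2 Related Work

**Chain Search** appears in CAiDA [1] and in the method of Tang *et al.* [2], from which we take its name. Both works support it experimentally, and we know of no consistency analysis. Label-rate thresholds are known for a different semi-supervised rule, Laplacian learning [3].

**Nearest Neighbor Rules** are consistent for noiseless labels in $\mathbb R^d$ whenever the number of labeled points diverges [4, 5]. The key is Stone's cone lemma, by which a point is among the $k$ nearest neighbors of only $O_d(k)$ others. We borrow his cones and his approximation argument. The closest geometric result is due to Eppstein, Paterson and Yao [6]: a component of a planar nearest-neighbor graph with diameter $k$ has $O(k^5)$ vertices, which is tight. Our results show that forbidding revisits makes the growth exponential. Our counting argument adapts the classical encoding of lattice animals [7].

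**Greedy Walks** are chains without anchors. Their total length is studied in [8, 9], and whether they exhaust a Poisson process is studied in [10, 11]. We instead study how many walks can merge, and how far a typical one can travel in a few steps.

## 3 Problem Setting

Let $T=\{\mathbf x^j\}_{j=1}^m\subset\mathbb R^d$ be the target features. A *chain* $x_0,x_1,\dots$ starts at a sample and always moves to a nearest unvisited sample in Euclidean distance. Coincident samples count separately, so a chain exhausts a location before leaving it. Ties are resolved by any measurable rule that ignores which samples are anchors; the rule may depend on the start. The *search* returns the first anchor on the chain, possibly $x_0$ itself. We study the label of this anchor, and do not model the subsequent feature augmentation in [1].

Let $N_d(k)$ be the maximum, over finite sets of distinct points $T\subset\mathbb R^d$ and $z\in T$, of the number of starts from which some chain visits $z$ within $k$ steps. In particular, $N_d(0)=1$.

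## 4 Theoretical Analysis

We give the search evenly spread anchors, so that its failures cannot be attributed to regions without confident predictions.

**Assumption 1 (Random Anchors.)** *Given $T$, each sample is independently an anchor with probability $p$.*

The median thresholds in [1] retain at most about half of the samples, so $p\le1/2$ is the relevant range. Our first result is deterministic.

**Theorem 1** *For all $d\ge2$ and $k\ge1$, we have $e^{dk/320}\le N_d(k)\le e^{4dk}$.*

Suppose that a set $W\subset T$ carries wrong labels. Let $A_d(p,\epsilon)$ be the supremum of the expected fraction of searches that return an anchor in $W$. The supremum is over finite sets of distinct points $T$, tie rules, and $|W|\le\epsilon|T|$. Put $\kappa_d=\limsup_kN_d(k)^{1/k}=e^{\Theta(d)}$.

**Theorem 2** *Suppose that Assumption 1 holds and $d\ge2$. There is an absolute constant $c>0$ such that, for $0<p\le1/2$ and $0<\epsilon<1$,*
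$$c\,\epsilon^{320p/d}\le A_d(p,\epsilon)\le3\,\epsilon^{p/(8d)}.\tag{1}$$
*For every $p\in(0,1)$,*
$$\liminf_{\epsilon\to0}\frac{\log A_d(p,\epsilon)}{\log\epsilon}=\min\Big\{1,\frac{-\log(1-p)}{\log\kappa_d}\Big\},\tag{2}$$
*and $A_d(p,\epsilon)=O_{d,p}(\epsilon)$ if $p>1-1/\kappa_d$. For the nearest-anchor rule, the corresponding supremum is at most $6^d\epsilon$ for every $p$.*

We next remove all label errors and fix the distribution.

**Assumption 2 (Correct Anchors.)** *The samples are i.i.d. from $P$, and their labels, including those of the anchors, are given by a Borel function $g:\mathbb R^d\to[K]$ with $K\ge2$. The rate $p=p_m$ satisfies $mp_m\to\infty$.*

Let $\mathrm{Err}_m$ be the expected fraction of searches that fail to return an anchor with the label of their start. The search is *consistent* if $\mathrm{Err}_m\to0$. We call $(P,g)$ *regular* if $g$ is continuous at $P$-almost every point.

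**Theorem 3** *Suppose that Assumptions 1 and 2 hold, and let $\beta=\liminf_m p_m\log m\in[0,\infty]$.*

*(a) Every regular pair satisfies $\limsup_m\mathrm{Err}_m\le e^{-\beta/(2d)}$.*

*(b) If $d\ge2$ and $\liminf_m p_m\log m\log\log m=0$, some regular pair satisfies $\limsup_m\mathrm{Err}_m=1$.*

*(c) If $d\ge3$, some regular pair satisfies $\limsup_m\mathrm{Err}_m\ge e^{-C\beta}$, where $C$ is an absolute constant.*

*In (b) and (c), $P$ can be taken nonatomic on $[-1,1]^d$, with two classes separated by a hyperplane.*

Thus the search can be wrong for almost every sample even when the problem is linearly separable and there are $m/\log^2m$ correct anchors. Without regularity, no vanishing anchor rate is safe.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold. For $d=1$, the search is consistent for every $(P,g)$. For $d\ge2$, this holds if and only if $\liminf_mp_m>0$. If that condition fails, then for every $\delta>0$ some pair satisfies $\limsup_m\mathrm{Err}_m\ge1-\delta$.*

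**Summary of Theoretical Analysis:** The table gives the expected number of anchors needed for consistency over each class of problems. Only the planar regular case has a gap.

| Rule | Regular labels | Arbitrary labels |
|---|---|---|
| Nearest anchor [4, 5] | $\omega(1)$ | $\omega(1)$ |
| Chain search, $d=1$ | $\omega(1)$ | $\omega(1)$ |
| Chain search, $d=2$ | $m/\log m$, up to a factor $\log\log m$ | $\Omega(m)$ |
| Chain search, $d\ge3$ | $\omega(m/\log m)$ | $\Omega(m)$ |

## 5 The Proposed Funnel Constructions

Both constructions specify *sites*, at which samples will be placed. A site is *occupied* if it holds a sample.

### 5.1 Plain Funnel

Fix unit vectors $e,u_1,\dots,u_B$ with $u_i\cdot e\le0$ and $u_i\cdot u_{i'}<1/2$ for $i\ne i'$. For $d\ge2$, two opposite vectors orthogonal to $e$ give $B=2$.

Each vertex $v$ of a complete $B$-ary tree of depth $L$ has a *hub* $o_v$, a unit direction $e_v$ and a length $s_v$. Its *spoke* consists of ten sites, in the order
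$$o_v,\quad o_v+(2/3)^9s_ve_v,\quad o_v+(2/3)^8s_ve_v,\quad\dots,\quad o_v+(2/3)s_ve_v.$$
To define its children, rotate the fixed vectors so that $e$ becomes $e_v$. Child $i$ has hub $o_v+s_vu_i/10$, direction $-u_i$ and length $s_v/10$. Beyond the root, whose data are $(o,e,s)$, we add a *road* with sites $o+(1+j/3)se$ for $0\le j<R$.

The *route* of a leaf consists of its spoke, the spokes of its ancestors, and the road.

**Lemma 1** *If all samples lie at sites and the route of a leaf is fully occupied, every chain from that leaf's hub follows the route.*

To occupy a whole route with i.i.d. samples, we need about $\log L$ samples per site. This causes the $\log\log m$ loss, which the next construction removes.

### 5.2 Self-Repairing Funnel

We replace each spoke by a stack of *lanes*. Deeper lanes receive more samples, so they are slower and more reliable. A chain that meets a gap drops to a deeper lane, and later climbs back by one lane per level.

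Consider a binary tree of line segments in $\mathbb R^3$, called *edges*, with levels $\ell(v)$ from $0$ at the leaves to $L$ at the root. Write $v^+$ for the parent of $v$. Edges are *adjacent* if they share an endpoint.

Each edge $v$ has length $s_v$ and an orthonormal frame with origin at its lower endpoint $o_v$. In this frame, $v$ extends along $-\mathbf e_3$, and its children extend along $-\mathbf e_1$ and $-\mathbf e_2$ with length $s_v/10$. The vectors
$$b=(3,3,0),\qquad a_1=(0,4,3),\qquad a_2=(4,0,3)$$
are orthogonal to these three edges, respectively. Choose the frame of child $r$ so that its own vector $b$ points in the direction of $a_r$.

Fix a large absolute integer $Q$ and put $\sigma_{v,j}=s_vQ^{-j-2}$. If $v$ is child $r$ of $v^+$, then for each *index* $i\ge1$, lane $(v,i)$ is the segment
$$\text{from its start }\ o_v+\sigma_{v,i}\,b\quad\text{to its end }\ o_{v^+}+\sigma_{v^+,i-1}\,a_r,$$
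where each vector is read in the frame at its base point. Its sites, which include both endpoints, divide it into $Q^{i+3}$ equal intervals.

The root serves as the road. We extend it to length $Rs_v$ for an integer $R\ge1$, keeping the value $s_v$. Its lanes start as above, run parallel to it, and have $RQ^{i+3}$ intervals.

The *height* of a site is its distance from its edge. The *rank* of lane $(v,i)$ is $2i+3\ell(v)$.

**Lemma 2** *Let $x$ be a site of height $h$ on lane $(v,i)$.*

*(a) Consecutive sites of this lane are less than $h/2$ apart, and sites of other lanes are at least $h/2$ from $x$. Any other lane with a site at distance less than $h$ has greater rank, and belongs to $v$ or an adjacent edge.*

*(b) For $k>i$, lane $(v,k)$ has a site at distance $h(1-Q^{i-k})$ from $x$. Every site at least this close has index at most $k+1$.*

*(c) If $x$ is the start of its lane, its unique nearest site in another lane is the start of $(v,i+1)$. If $x$ is the end, $i\ge2$ and $v$ is not the root, that site is the start of $(v^+,i-1)$.*

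## 6 Conclusion and Future Work

Chain search is universally consistent at a fixed anchor rate. For $d\ge2$, however, it loses both the label efficiency and the linear error stability of the nearest-anchor rule. These are worst-case statements, and we make no claim about how often funnels occur in learned features. It remains open to close the planar $\log\log m$ gap and to determine the threshold for smooth positive densities.

## References

[1] J. Dong, Z. Fang, A. Liu, G. Sun, T. Liu. Confident-anchor-induced multi-source-free domain adaptation. *NeurIPS*, 2021.

[2] S. Tang *et al.* Nearest neighborhood-based deep clustering for source data-absent unsupervised domain adaptation. arXiv:2107.12585.

[3] J. Calder, D. Slepčev, M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765.

[4] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

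[5] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] D. Eppstein, M. S. Paterson, F. F. Yao. On nearest-neighbor graphs. *Discrete Comput. Geom.*, 1997.

[7] D. A. Klarner. Cell growth problems. *Canad. J. Math.*, 1967.

[8] D. J. Rosenkrantz, R. E. Stearns, P. M. Lewis II. An analysis of several heuristics for the traveling salesman problem. *SIAM J. Comput.*, 1977.

[9] D. J. Aldous. The nearest unvisited vertex walk on random graphs. arXiv:1912.13175.

[10] C. Bordenave, S. Foss, G. Last. On the greedy walk problem. *Queueing Systems*, 2011.

[11] K. Gabrysch, E. Thörnblad. The greedy walk on an inhomogeneous Poisson process. arXiv:1611.09568.

[12] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

# A Supplementary Material

## A.1 Proof for Lemma 1

**Step 1.** Let $y$ be a site of a strict descendant of $v$. Summing lengths gives $|y-o_v|\le s_v/9$. Moreover, $y$ lies on the spoke of a child $c$, or within $s_c/9$ of $o_c$. Hence
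$$|y-o_v|\ge s_v/30>(2/3)^9s_v,\qquad (y-o_v)\cdot e_v\le|y-o_v|/8.$$
The second inequality implies $|y-o_v-te_v|>t/2$ for every $t>0$.

**Step 2.** We claim that every site outside the subtree of $v$, except $o_v+s_ve_v$, is more than $s_v/3$ from the spoke of $v$. This is clear for the root.

Assume it for $v$, and consider a child $c$. Normalize so that $o_v=0$ and $s_c=1$. A site of $c$ has the form $ru_i$ with $1/3\le r\le1$. There are four kinds of competitors.

- A nonzero site of $v$ is at distance greater than $r$, since $u_i\cdot e_v\le0$.
- A sibling's site $r'u_{i'}$ is at squared distance greater than $(r-r')^2+rr'\ge1/9$.
- A strict descendant of a sibling is at distance at least $\sqrt3/2-1/9$.
- Any remaining site is more than $10/3$ from the origin, by induction.

This proves the claim.

**Step 3.** The route leaves $o_v$ by a step of length $(2/3)^9s_v$. It leaves any other spoke site $o_v+te_v$ by a step of length $t/2\le s_v/3$. The earlier sites of the spoke are exhausted, so Steps 1 and 2 make the next route site the unique nearest available site. On the road, steps have length $s/3$, while all strict descendants of the root are more than $s/2$ away. ∎

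## A.2 Proof for Theorem 1

**Step 1.** The unit sphere has a $0.4$-net of size at most $6^d$. Hence $\mathbb R^d\setminus\{0\}$ splits into $\gamma=6^d$ cones, some possibly empty, within each of which all angles are below $60^\circ$. If $w-y$ and $x-y$ lie in the same cone, the cosine rule gives
$$|w-y|\le|x-y|\ \Longrightarrow\ |x-w|<|x-y|.\tag{3}$$

**Step 2.** Fix $T$, $z$ and an ordering of $T$. Let $V=\{x_0,\dots,x_j\}$ be the set visited by a chain with $x_j=z$. We encode $V$ by an exploration.

Initially, only $z$ is discovered. Process the discovered points $y$ in order of discovery. For each cone at $y$, scan its undiscovered points in increasing distance from $y$, using the fixed ordering for ties. Discover each scanned point that belongs to $V$, and write $1$ for it. At the first point outside $V$, or when the cone is exhausted, write $0$ and pass to the next cone.

All of $V$ is discovered. Indeed, suppose that $x_l$ is still undiscovered when $x_{l+1}$ is processed. By (3), every point preceding $x_l$ in its cone is closer to $x_l$ than $x_{l+1}$ is. The chain must have visited it earlier, so it belongs to $V$. The scan therefore reaches $x_l$, and backward induction applies.

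**Step 3.** The resulting word determines $V$, and has $j$ ones and $\gamma(j+1)$ zeros. Each $V$ contains at most $j+1$ possible starts. Hence
$$N_d(k)\le\sum_{j=0}^k(j+1)\binom{j+\gamma(j+1)}{j}\le\sum_{j=0}^k(6e\gamma)^j\le(17\gamma)^k\le e^{4dk}.$$

**Step 4.** Extend two opposite vectors orthogonal to $e$ to a maximal family $u_1,\dots,u_B$ as in Section 5.1. The caps $\{u:u\cdot u_i\ge1/2\}$ then cover a hemisphere. Each has normalized measure at most $e^{-d/8}$ [12, Lemma 2.2]. Thus $B^2\ge2B\ge e^{d/8}$, that is,
$$\log B\ge d/16.\tag{4}$$
The set $\{0,u_1,\dots,u_B\}$ shows that $N_d(1)\ge B$, and Lemma 1 gives $N_d(10L)\ge B^L$. Since $\max\{1,\lfloor k/10\rfloor\}\ge k/20$, the lower bound follows. ∎

## A.3 Proof for Theorem 2

**Step 1.** A search stops at step $k$ with probability at most $p(1-p)^k$. At most $|W|N_d(k)$ chains are in $W$ at that step. Therefore, for $0<\theta\le1$,
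$$A_d(p,\epsilon)\le\sum_{k\ge0}p(1-p)^k\min\{1,\epsilon N_d(k)\}\le\epsilon^\theta\sum_{k\ge0}p(1-p)^kN_d(k)^\theta.\tag{5}$$
For $\theta=p/(8d)$, Theorem 1 bounds the last sum by $p/(1-e^{-p/2})\le3$.

**Step 2.** Take a plain funnel satisfying (4), with one sample per site, $R=\lceil1/p\rceil$ and $L=\lceil\log(R/\epsilon)/\log B\rceil$. Let $W$ be its road. Then $R/\epsilon\le B^L\le|T|\le21B^L$. Counting only the searches from leaf hubs gives
$$A_d(p,\epsilon)\ge\frac{1-e^{-1}}{21}(1-p)^{10(L+1)}\ge\frac{1-e^{-1}}{21}\,e^{-40p}(\epsilon/R)^{320p/d},$$
where we used $1-p\ge e^{-2p}$. Since $p\log R$ is bounded, (1) follows.

**Step 3.** The last sum in (5) converges if $(1-p)\kappa_d^\theta<1$. This proves "$\ge$" in (2), as well as the linear bound.

Conversely, take a configuration attaining $N=N_d(k)$ and keep only the points of $N$ witnessing chains. They remain chains, and $N\le|T|\le(k+1)N$. With $W=\{z\}$, we obtain
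$$A_d(p,1/N)\ge p(1-p)^k/(k+1).$$
Let $k\to\infty$ along a sequence attaining $\kappa_d$. Together with the trivial bound $A_d(p,1/m)\ge p/m$, this proves "$\le$".

**Step 4.** Consider the nearest-anchor rule. By (3), the $j$-th closest point in a cone at $z$ selects $z$ only if $z$ is an anchor and the first $j$ points of that cone are not. The expected number of points selecting $z$ is thus at most $p+\gamma\sum_{j\ge1}p(1-p)^j\le\gamma$. Summing over $z\in W$ completes the proof. ∎

## A.4 Proof for Lemma 2

All implied constants below are absolute, and $Q$ is taken sufficiently large.

**Step 1.** Heights on lane $(v,i)$ lie between $\sqrt{18}\,s_vQ^{-i-2}$ and $50s_vQ^{-i-1}$. Its slope relative to its edge lies between $0$ and $50Q^{-i-1}=O(Q^{-2})$. Its spacing is at most $2s_vQ^{-i-3}<h/2$.

Distinct nonadjacent edges $v,w$ are at least $\max\{s_v,s_w\}/20$ apart. To see this, note that the strict descendants of an edge $u$ lie within $s_u/9$ of $o_u$. If $v$ descends from $w$, the distance is at least $s_w/10-s_w/90$. If neither descends from the other, they lie in the subtrees of two perpendicular siblings of some length $s'$, and at least one is a strict descendant. The distance is then at least $7s'/9$.

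Consequently, a site $y$ with $|x-y|<h$ belongs to $v$ or an adjacent edge. Fix such a site in another lane.

**Step 2.** Suppose that $y$ lies on $(v,k)$. Its height is $hQ^{i-k}+O(hQ^{-2})$, which excludes $k<i$. For $k>i$, the rank increases and $|x-y|\ge h-O(h/Q)$.

**Step 3.** Suppose that the two edges meet at $o_u$, and use the frame there. Write $x=-t\mathbf e_r+x'$ and $y=-t'\mathbf e_{r'}+y'$, where $r\ne r'$, $t,t'\ge0$, and $x',y'$ are the offsets from the edges. Each offset is orthogonal to its own edge and has nonnegative coordinates. Hence
$$|x-y|^2\ge t^2+t'^2+|x'-y'|^2.\tag{6}$$
Thus $t,t'<h$. It follows that $x'$ and $y'$ are within $O(hQ^{-2})$ of the endpoints $\sigma_{u,j}w$ and $\sigma_{u,j'}w'$ of their lanes, where $w\ne w'$ belong to $\{b,a_1,a_2\}$.

The case $j'<j$ is impossible, since $|y'|$ would exceed $2h$. If $j'>j$, then $|x-y|\ge h-O(h/Q)$. If $j'=j$, the values
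$$|b|^2=18,\qquad|a_1-b|^2=|a_2-b|^2=19,\qquad|a_1|^2=|a_2|^2=25,\qquad|a_1-a_2|^2=32$$
force $w\in\{a_1,a_2\}$ and $w'=b$, and give $|x-y|\ge h/2$.

The lane with endpoint $\sigma_{u,j}b$ has rank $2j+3\ell(u)$. Those with endpoints $\sigma_{u,j}a_1$ and $\sigma_{u,j}a_2$ have rank one less. So the rank increases in both possible cases, which proves (a).

**Step 4.** Since $Q$ is an integer, lane $(v,k)$ has a site directly beneath $x$, at height $hQ^{i-k}$. Inequality (6) with $y'=0$ shows that $x$ is at least $h$ from every adjacent edge. A site at least as close as the one beneath $x$ therefore has height at least $hQ^{i-k}$. If its index is $k'$, then
$$500s_vQ^{-k'-1}\ge4s_vQ^{-k-2}.$$
Hence $k'\le k+1$, which proves (b).

**Step 5.** Let $x=\sigma a_r$ be an end, where $\sigma=\sigma_{v^+,i-1}$. The site of $(v^+,i-1)$ at position $t$ along its edge has squared distance at least $19\sigma^2+6\sigma t$ from $x$, with equality at $t=0$. By Steps 2 and 3, all remaining lanes are at distance at least $5\sigma(1-O(1/Q))$. This proves (c) for ends.

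Now let $x$ be a start, and let $\lambda$ be the slope of $(v,i+1)$. The site of that lane at position $t$ has squared distance
$$t^2+(h-h/Q-\lambda t)^2\ge(h-h/Q)^2+t(t-2\lambda h).$$
Here $2\lambda h\le500s_vQ^{-2i-4}$, while $t>0$ implies $t\ge s_vQ^{-i-4}$. So the start is the unique nearest site of that lane, at distance $h-h/Q$.

Since $a_r\cdot b=\frac23|b|^2$, the children's lanes with $j'=i+1$ are at distance at least $h-\frac23h/Q-O(hQ^{-2})$. All remaining lanes are at distance at least $h-O(hQ^{-2})$. This completes the proof. ∎

## A.5 Proof for Theorem 3

**Step 1 (Short chains are local).** Fix $r>0$ and let $k\le\log_2m/(2d)$. We claim that the expected fraction of chains that move distance at least $r$ within $k$ steps tends to zero.

Take a cube of probability at least $1-\delta$, and divide it into $O(2^{dk})=O(\sqrt m)$ cells of diameter at most $\rho=r2^{-k}$. Only $O(k\sqrt m)=o(m)$ samples lie in cells with at most $k$ samples. If a chain starts in any other cell, that cell contains an unvisited sample before each of the first $k$ steps. Therefore
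$$|x_{j+1}-x_0|\le2|x_j-x_0|+\rho,$$
and $|x_j-x_0|<r$ for $j\le k$. Letting $\delta\to0$ proves the claim.

Now take $k=\lfloor\log_2m/(2d)\rfloor$. The first $k+1$ samples of a chain contain no anchor with probability at most $e^{-p\log m/(2d)}$. For a regular pair, the probability that $g$ is nonconstant on the $r$-ball around the start tends to zero with $r$. This proves (a).

**Step 2 (Reduction to finitely supported distributions).** Let $\mathscr P$ be the space of probability measures on $D=[-1,1]^d$, with the weak topology. It is compact and metrizable. For open $O\subset D\times D$, let $q_m(P,O)$ be the probability that, under every resolution of ties, the search from $\mathbf x^1$ returns an anchor $z$ with $(\mathbf x^1,z)\in O$.

The configurations in which a given sequence of sample indices forms a chain constitute a closed set. So for each choice of anchor indices, the complement of this event is a finite union of closed sets. By the portmanteau theorem, $q_m(\cdot,O)$ is lower semicontinuous.

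Let $H$ be the hyperplane where the first coordinate vanishes, and let $g$ label its two sides differently. Let $O$ consist of the pairs lying strictly on opposite sides. By exchangeability, $\mathrm{Err}_m\ge q_m(P,O)$. For a target value $\theta$, the sets
$$U_n=\{P:q_m(P,O)>\theta-1/n\text{ for some }m\ge n\}$$
are open. The nonatomic measures with $P(H)=0$ form a dense $G_\delta$ set. If all $U_n$ are dense, Baire's theorem therefore gives a regular pair with $\limsup_m\mathrm{Err}_m\ge\theta$.

To prove density, it suffices to approximate measures $P_0=\sum_\alpha w_\alpha\delta_{y_\alpha}$ with finitely many atoms. We may assume that the atoms are interior to $D$, lie off $H$, and lie on distinct lines parallel to the first axis.

At each $y_\alpha$, place a binary funnel with $o_{\rm root}=y_\alpha$ and a small fixed root scale $s$. Its road follows that line and ends just beyond $H$. For small $s$, the funnels lie in $D$, and their mutual distances exceed every step length and height used below. The road lengths $R$ do not depend on $m$. Choose each depth $L$ so that
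$$\log m\le w_\alpha m2^{-L}<2\log m.$$

Each funnel will have $2^L$ *reservoirs* within distance $s$ of $y_\alpha$, some *traps* beyond $H$, and *ordinary* sites. Traps and ordinary sites will have total probability $o(1)$. The rest of $w_\alpha$ is divided equally among the reservoirs. For small $s$ and large $m$, the resulting measure $P_m$ lies in any prescribed neighborhood of $P_0$. It remains to prove $\limsup_mq_m(P_m,O)\ge\theta$. We condition on $\mathbf x^1$ lying in a given reservoir; all estimates are uniform in this choice.

**Step 3 (Proof of (b)).** Use plain funnels, with the leaf hubs as reservoirs. The last road site is a trap of probability $(mp)^{-1/2}$. Each ordinary site has probability $4\log\log m/m$. These masses total $o(1)$.

An ordinary site is empty with probability at most $(\log m)^{-2}$. The route has $O(\log m)$ sites, so it is fully occupied with probability $1-o(1)$. Before its trap, it holds $O(\log m\log\log m)$ samples in expectation. Along the subsequence in (b), none of these is an anchor with probability $1-o(1)$. The trap holds an anchor with probability $1-o(1)$, since $mp\to\infty$. Lemma 1 now gives $\theta=1$.

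**Step 4 (Distribution for (c)).** We may assume $\beta<\infty$. By (b), we may also assume $p\ge(\log m)^{-2}$ for all large $m$. Use self-repairing funnels, keeping the lanes of index at most
$$J=\lfloor\tfrac13\log_Q\log m\rfloor.$$
The reservoirs are the starts of the leaf lanes $(v,1)$. The traps are the ends of the root lanes, each with probability $1/\log m$. An ordinary site of index $i$ has probability $Q^i/m$.

The ordinary sites have total probability $O(Q^{2J}/\log m)=o(1)$, and the traps have total probability $O(J/\log m)=o(1)$. With probability $1-o(1)$, every trap holds an anchor.

Call a lane *intact* if all its sites are occupied and each of its ordinary sites holds at most $2Q^i$ samples, where $i$ is its index. For the analysis, put one fictitious sample at each site of index greater than $J$, so that these lanes are intact.

Call $(v,i)$ *risky* if $i=1$, or if one of $(v,i)$, $(v,i+1)$ and $(v^+,i-1)$ exists and is not intact. Binomial Chernoff bounds and a union bound give
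$$\Pr\{(v,i)\text{ is risky}\}\le\pi_i:=C_1Q^ie^{-Q^{i-1}/3},\tag{7}$$
with an extra factor $R$ for the root and its children. Here and below, $C_1,C_2,C$ are absolute constants.

**Step 5 (The chain stays near its ancestors).** Follow any chain from $\mathbf x^1$, including the fictitious samples, until it first reaches the end of a root lane. We claim that the rank increases at every change of lane. Inductively, all deeper lanes of the current edge are unvisited, and one of them is intact. By Lemma 2(b), a nearest available site exists at distance less than the current height. Lemma 2(a) then gives the claim.

Let $\Gamma$ consist of the starting edge and its ancestors. Suppose that the chain visits $(v,i)$ with $v\notin\Gamma$. Let $c$ be the highest edge outside $\Gamma$ among $v$ and its ancestors. The chain must have passed through a lane of $c$, so
$$2i+3\ell(v)\ge2+3\ell(c).$$
Hence $c^+\in\Gamma$ is at most $i$ generations above $v$. All visited lanes therefore belong to the deterministic set
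$$\mathcal Z=\{(v,j):v\text{ is at most }j\text{ generations below an edge of }\Gamma\}.$$
This set has at most $(L+1)2^{j+1}$ lanes of index $j$.

**Step 6 (The chain recovers).** A chain leaves an intact lane only from an endpoint. Indeed, by Lemma 2(a), the visited sites form an interval with the chain at one end, and an unvisited neighbor in the lane is preferred to every other lane. In particular, a chain that enters at the start leaves from the end.

By Lemma 2(c), a non-risky lane $(v,i)$ is thus followed by $(v,i+1)$ or $(v^+,i-1)$, entered at its start. If $(v,i)$ was itself entered at its start, the second alternative holds, unless the chain finishes on the root.

Now consider a visited risky lane $(v,i)$. Let $j+1$ be the least index greater than $i$ of an intact lane on $v$. Then $(v,j)$ is risky and belongs to $\mathcal Z$. By Lemma 2(b), the next lane has index at most $j+2$. Until another risky lane is reached, the index can increase only at the following change of lane, and afterwards it decreases at each change. Lanes of index $1$ are risky. So all intervening non-risky lanes have index at most $j+3$ and lie within $j+3$ adjacency steps of $v$.

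For each risky $(v,j)\in\mathcal Z$, collect that lane and all non-risky lanes of index at most $j+3$ within $j+3$ adjacency steps of $v$. The starting lane is risky, so the collection contains every visited lane, however ties are resolved. Let $S$ be the set of real samples on the collected lanes, excluding those in traps.

**Step 7 (The expected cost is logarithmic).** Since $Q^J\asymp(\log m)^{1/3}$, (7) shows that $\mathcal Z$ contains a risky lane of index at least $J-2$ with probability at most
$$R(L+1)\sum_{j\ge J-2}2^{j+1}\pi_j=o(1).$$
Outside this event, no chain in Step 5 uses a fictitious sample. These chains then coincide with the real chains, and they stay in the finite set $S$ until they reach a trap.

At most $5^{j+3}$ edges lie within $j+3$ adjacency steps of a given edge. Away from the root, the non-risky lanes collected for $(v,j)$ therefore hold $O(5^jQ^{2j})$ samples. The number of ordinary samples on $(v,j)$ itself has second moment $O(Q^{4j})$. Only two reservoirs lie on lanes of $\mathcal Z$. By the Cauchy–Schwarz inequality,
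$$\mathbb E|S|\le1+4\log m+C_2(L+1)\sum_{j\ge1}10^jQ^{2j}\sqrt{\pi_j}+O_R(1)\le C\log m+O_R(1).$$
The term $O_R(1)$ covers the pairs $(v,j)$ within $j+3$ steps of the root. There are at most $5^{j+3}$ of them for each $j$, so their contribution is summable independently of $L$.

The set $S$ is independent of the anchor marks. By Jensen's inequality, it contains no anchor with probability at least $(1-p)^{\mathbb E|S|}$. In that case, apart from the events of probability $o(1)$ above, every search from $\mathbf x^1$ returns an anchor in a trap. Along a subsequence with $p\log m\to\beta$, we obtain $\liminf q_m(P_m,O)\ge e^{-C\beta}$. Since $C$ does not depend on $P_0$ or $s$, Step 2 proves (c). ∎

## A.6 Proof for Theorem 4

**Step 1.** Fix $\delta>0$. By inner regularity, each class has a compact subset such that the union $F$ of these subsets satisfies $P(F^c)\le\delta$. Distinct classes within $F$ are at least some $r>0$ apart. A search is therefore correct if its start and its anchor lie in $F$ and are less than $r$ apart.

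**Step 2.** Let $d\ge2$ and $p_m\ge p_*>0$ for large $m$, and fix $k$. A chain that leaves its initial location within $k$ steps starts at a location with at most $k$ samples. Its successive locations form a chain on the set of distinct locations. Hence the number of chains meeting $F^c$ within $k$ steps is at most $(k+1)N_d(k)$ times the number of samples in $F^c$. By Step 1 of A.5,
$$\limsup_m\mathrm{Err}_m\le(1-p_*)^{k+1}+(k+1)N_d(k)\,\delta.$$
Letting $\delta\to0$ and then $k\to\infty$ proves consistency.

**Step 3.** Let $d=1$, and consider a location $z$ with $n_z$ samples. The chain from the $j$-th sample to its right or left visits at least $j$ samples before reaching $z$. So the expected number of searches ending at $z$ is at most
$$n_z+2pn_z\sum_{j\ge1}(1-p)^j\le3n_z.$$
Thus an expected fraction of at most $4\delta$ of the searches start or end in $F^c$.

Choose $k=o(m)$ with $kp\to\infty$. Divide a bounded interval containing $F$ into finitely many pieces shorter than $r$. In each piece, only chains from the $k$ leftmost or $k$ rightmost samples can leave it within $k$ steps. A search lasts longer than $k$ steps with probability $o(1)$. Hence $\limsup_m\mathrm{Err}_m\le4\delta$, and consistency follows.

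**Step 4.** Let $d\ge2$ and $\liminf_mp_m=0$. By Theorem 3(b), we may assume $p_m\ge(\log m)^{-2}$ for large $m$. In the notation of A.5, let $U'_n$ be the set of $P\in\mathscr P$ for which some $m\ge n$ and some open $G\subset D$ satisfy
$$P(\overline G)<2^{-n},\qquad q_m(P,D\times G)>1-2^{-n}.$$
By semicontinuity, $U'_n$ is open. We show that it is dense.

Let $m\to\infty$ along a subsequence with $p\to0$. Take a binary plain funnel with $R=1$ and $L=\lceil3\log_2(1/p)\rceil$. Give weight $p^{-1/2}$ to each leaf hub, $p^{-2}$ to the road site, and $p^{-1/4}$ to every other site. The total weight is
$$M=(1+o(1))\,2^Lp^{-1/2}=o(m),$$
and the leaf hubs carry a fraction $1-o(1)$ of it.

Given a finitely supported $P_0=\sum_\alpha w_\alpha\delta_{y_\alpha}$, place $\lfloor w_\alpha m/M\rfloor$ copies in $D$ within distance $o(1)$ of each $y_\alpha$. Make the diameter of each copy smaller than its distance from all the others. The total weight is $(1+o(1))m$, and normalizing it gives measures $P_m\to P_0$.

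With probability $1-o(1)$, the sample $\mathbf x^1$ lies at a leaf hub. Its route is then fully occupied with probability $1-O(L\exp(-p^{-1/4}/2))=1-o(1)$. The expected number of anchors on the route before the road is $O(p^{1/2}+Lp^{3/4})=o(1)$. The road site holds an anchor with probability $1-o(1)$. Taking $G$ to be a sufficiently small neighborhood of the road sites, Lemma 1 shows that $P_m\in U'_n$ for all large $m$ in the subsequence.

**Step 5.** By Baire's theorem, some $P$ belongs to every $U'_n$, with witnesses $(m_n,G_n)$. Choose $n_0$ with $2^{1-n_0}\le\delta$. Put $g=2$ on $\bigcup_{n\ge n_0}G_n$ and $g=1$ elsewhere. A start has label $1$ with probability at least $1-\delta$. For $n\ge n_0$ and sample size $m_n$, its anchor has label $2$ with probability at least $1-2^{-n}$. Hence $\limsup_m\mathrm{Err}_m\ge1-\delta$. ∎
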